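# Solving Equations without Knowing $P$: Critical Radius and Optimal Cost under a Euclidean Center Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for Steffensen-type methods compare the divided differences of a possibly nondifferentiable operator $G$ with an invertible linear operator $P$ that the method never sees. We ask what it costs not to know $P$. We assume only the center condition $\|P^{-1}G(x)-(x-x^*)\|\le\delta\|x-x^*\|$, $0<\delta<1$, on a ball of radius $R$ in Euclidean $\mathbb R^n$ whose center is within $r\le R$ of the solution $x^*$. The numbers $\delta,r,R$ are known, arithmetic is exact, and evaluations of $G$ in the ball are counted. If $P$ is known, then $\lceil\nu\rceil$ evaluations give error $\varepsilon<r$, where $\nu=\ln(r/\varepsilon)/\ln(1/\delta)$. If $P$ is unknown, the cost changes abruptly at $r_*=R\sqrt{1-\delta^2}/\delta$. For $r<r_*$, an explicit derivative-free method needs $O(n+\nu)$ evaluations, whatever the conditioning of $P$, and this order is optimal. For $r>r_*$, every method, even a randomized one, needs exponentially many evaluations in $n$ in the worst case.

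**Keywords:** Steffensen's method; center condition; nondifferentiable equation; radius of convergence; evaluation complexity

**MSC:** 65H10; 65J15; 65Y20

## 1. Introduction

We consider the equation
$$G(x)=0,\tag{1}$$
where $G:\mathbb D\subseteq\mathbb E\to\mathbb E$ is available only through its values. Throughout, $\mathbb E$ is a real Hilbert space, $\ell(\mathbb E)$ is the space of its bounded linear operators, and $U[x,r]$ is a closed ball.

Behl, Argyros and Alansari [1] studied, in Banach spaces, the Steffensen-type family
$$u_\sigma=x_\sigma+G(x_\sigma),\qquad y_\sigma=x_\sigma-[u_\sigma,x_\sigma;G]^{-1}G(x_\sigma),\qquad x_{\sigma+1}=T(x_\sigma),\tag{2}$$
where $T$ is a fourth-order correction of $y_\sigma$. To cover nondifferentiable equations, they replace $G'(x^*)$ by an arbitrary invertible operator $P$. Their conditions $(H_8)$ and $(H_9)$ give $\|P^{-1}([x,x^*;G]-P)\|\le\delta<1$ on a ball about $x^*$. Hence,
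$$\|P^{-1}G(x)-(x-x^*)\|\le\delta\|x-x^*\|.\tag{3}$$
In their local theorem, these two conditions yield uniqueness. Convergence rests on further assumptions.

If $P$ were known, (3) would be enough. Suppose that (3) holds on $U[x_0,R]$ and that $\|x_0-x^*\|\le r\le R$. The chord step $x\mapsto x-P^{-1}G(x)$ [2], followed by projection onto $U[x_0,R]$, multiplies the error by at most $\delta$. It reaches error $\varepsilon\in(0,r)$ after $\lceil\nu\rceil$ evaluations, where
$$\nu=\frac{\ln(r/\varepsilon)}{\ln(1/\delta)}.$$
However, $P$ occurs only in the analysis of (2). This leads to our question: *under (3) alone, what does it cost not to know $P$?* There are three difficulties.

- $(L_1)$ With the coordinatewise divided difference, method (2) can break down arbitrarily near $x^*$ in high dimension, however small $\delta$ is (Example 1).
- $(L_2)$ It is not clear how close to $x^*$ an efficient method must start.
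- $(L_3)$ Computing a divided difference in $\mathbb R^n$ takes about $n$ evaluations, so one might expect the cost $\nu$ to be multiplied by $n$.

Define
$$r_*=\frac{\sqrt{1-\delta^2}}{\delta}\,R,\qquad \bar\delta=\delta\sqrt{1+r^2/R^2}.\tag{4}$$
Then $r<r_*$ if and only if $\bar\delta<1$. For Euclidean $\mathbb R^n$, $n\ge2$, with $\delta,r,R$ known and arithmetic exact, we prove the following. The constants depend only on $\delta$ and $r/R$.

- $(L_1)'$ If $r<r_*$, an explicit method with at most two evaluations per step converges linearly. It needs neither continuity of $G$ nor an approximation of $P$.
- $(L_2)'$ The radius $r_*$ is sharp. If $r>r_*$, every deterministic method needs at least $(r^{n-1}-\varepsilon^{n-1})/r_*^{\,n-1}$ evaluations in the worst case. Randomized methods also need exponentially many.
- $(L_3)'$ If $r<r_*$, the optimal cost is $\Theta(n+\nu)$. If also $r<R$, it lies between $(1-O(n^{-1}\ln n))\nu$ and $\nu+O(n+\sqrt{n\nu})$.

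The closest earlier results that we know are the following. Broyden's method [3] has been extended to nondifferentiable equations by Chen [4] and by Ip and Kyparisis [5]. These results need additional structure and a good initial matrix. Jiang and Mokhtari [6] learn the Jacobian within $O(n)$ iterations, for smooth strongly monotone equations. Recent query bounds for contractions [7,8] correspond to the known operator $P=I$.

Chen, Ghai, Hazan and Megretski [9] control an unknown linear system subject to a relative model error. Their efficient algorithm tolerates errors of order $n^{-1/2}$, while their dimension-free variant uses exponentially many probes. Their problem is a dynamic one and differs from ours.

Two ingredients of our method are borrowed. Using the Frobenius norm of the model error as a potential goes back to Broyden, Dennis and Moré [10]. The normalized correction and its energy identity are standard in adaptive control and filtering [11,12]. We combine them with a homogeneous extension of $G$, which produces the radius $r_*$, and an averaging rule, which makes the cost of the dimension additive.

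## 2. Convergence Analysis I: Local

Let $0<\delta<1$ and $0<r\le R$. Assume:

$(A_1)$ The operator $G$ is defined on $U[x_0,R]$. There exist $x^*\in U[x_0,r]$ and an invertible $P\in\ell(\mathbb E)$ such that (3) holds on $U[x_0,R]$.

$(A_2)$ A number $q$ is given with $\bar\delta<q<1$.

$(A_3)$ An operator $A_0\in\ell(\mathbb E)$ is given for which $P^{-1}A_0-I$ is Hilbert–Schmidt.

In $\mathbb R^n$, condition $(A_3)$ is automatic, and one may take $A_0=0$.

For a nonzero pair $(p,t)\in\mathbb E\times[0,\infty)$, define
$$\widehat G(p,t)=\begin{cases}t\,G(x_0+p/t),&\|p\|\le tR,\\ \alpha_+G(x_0+y)-\alpha_-G(x_0-y),&\|p\|>tR,\end{cases}\tag{5}$$
where $y=Rp/\|p\|$ and $\alpha_\pm=(\|p\|/R\pm t)/2$. The second line equals
$$[x_0+y,x_0-y;G]\,p+\tfrac t2\big(G(x_0+y)+G(x_0-y)\big).$$
Thus, a divided difference is used only in the direction in which two values of $G$ determine it.

**Lemma 1.** *Under $(A_1)$, the vector $z=p-t(x^*-x_0)$ satisfies*
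$$\|P^{-1}\widehat G(p,t)-z\|\le\bar\delta\|z\|.$$

**Proof.** In the first case of (5), this follows from (3) and $\delta\le\bar\delta$.

In the second case, put $\xi=x^*-x_0$, $X=\alpha_+\|y-\xi\|$ and $Y=\alpha_-\|y+\xi\|$. We have $\alpha_\pm>0$ and
$$z=\alpha_+(y-\xi)+\alpha_-(y+\xi).$$
By (3), $\|P^{-1}\widehat G(p,t)-z\|\le\delta(X+Y)$. Moreover,
$$\langle y-\xi,y+\xi\rangle\ge R^2-r^2\ge0,\qquad \|y-\xi\|\,\|y+\xi\|\le R^2+r^2.$$
With $c=(R^2-r^2)/(R^2+r^2)$, it follows that
$$\|z\|^2\ge X^2+Y^2+2cXY\ge\frac{1+c}{2}(X+Y)^2=\frac{R^2}{R^2+r^2}(X+Y)^2.\qquad\square$$

Set $\beta=q^{-2}-1$, $w_0=r^{-2}$ and $b_0=G(x_0)$. For $\sigma=0,1,\dots$, choose $s_\sigma\in\mathbb E$ and $t_\sigma\ge0$ such that
$$A_\sigma s_\sigma+t_\sigma b_\sigma=0,\qquad \|s_\sigma\|^2+t_\sigma^2/w_\sigma=1,\tag{6}$$
and compute
$$\begin{aligned}
g_\sigma&=\widehat G\big(s_\sigma+t_\sigma(x_\sigma-x_0),\,t_\sigma\big),\\
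w_{\sigma+1}&=w_\sigma+\beta t_\sigma^2,\\
x_{\sigma+1}&=x_\sigma+(\beta t_\sigma/w_{\sigma+1})\,s_\sigma,\\
A_{\sigma+1}&=A_\sigma+g_\sigma\langle s_\sigma,\cdot\rangle,\\
b_{\sigma+1}&=b_\sigma+(t_\sigma/w_\sigma)\,g_\sigma+A_{\sigma+1}(x_{\sigma+1}-x_\sigma).
\end{aligned}\tag{7}$$

The method maintains the affine model $x\mapsto b_\sigma+A_\sigma(x-x_\sigma)$. The point $x_\sigma+s_\sigma/t_\sigma$ is a zero of the model, which lies at infinity if $t_\sigma=0$. The model is tested and corrected there, and $x_\sigma$ moves part of the way toward that zero.

**Theorem 1.** *Assume $(A_1)$–$(A_3)$, and let*
$$\Lambda=\frac{1-q^2}{q^2-\bar\delta^2}\Big(\|P^{-1}A_0-I\|_{HS}^2+\delta^2\Big).$$
*Then method (6)–(7) is well defined, evaluates $G$ only in $U[x_0,R]$, and satisfies*
$$\|x_\sigma-x^*\|\le r\,q^\sigma\exp(\Lambda/2),\qquad\sigma\ge0.\tag{8}$$
*Each step uses one or two evaluations. If $r<R$, the total number of steps that use two is at most*
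$$\frac{1+\Lambda}{1-q^2}\Big(1+\frac{r^2}{(R-r)^2}\Big).\tag{9}$$

**Proof.** The updates have rank at most one, so $M_\sigma=P^{-1}A_\sigma-I$ is Hilbert–Schmidt. By the Fredholm alternative, $A_\sigma$ is invertible or has a nontrivial kernel. In both cases (6) has a solution.

Define
$$d_\sigma=P^{-1}b_\sigma-(x_\sigma-x^*),\qquad z_\sigma=s_\sigma+t_\sigma(x_\sigma-x^*),\qquad \rho_\sigma=P^{-1}g_\sigma-z_\sigma,$$
$$\Phi_\sigma=\|M_\sigma\|_{HS}^2+w_\sigma\|d_\sigma\|^2,\qquad V_\sigma=w_\sigma\|x_\sigma-x^*\|^2.$$
We omit the index $\sigma$ and write $+$ for $\sigma+1$. Lemma 1 gives $\|\rho\|\le\bar\delta\|z\|$, and (6) gives $Ms+td=-z$.

Put $d'=d+(t/w)(z+\rho)$. Since $M_+=M+(z+\rho)\langle s,\cdot\rangle$, the normalization in (6) yields $M_+s+td'=\rho$ and
$$\|M_+\|_{HS}^2+w\|d'\|^2=\Phi-2\langle z,z+\rho\rangle+\|z+\rho\|^2=\Phi-\|z\|^2+\|\rho\|^2.\tag{10}$$
By (7), $d_+=d'+M_+(x_+-x)$. Therefore,
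$$d_+=\frac{wd'+\beta t\rho}{w_+},\qquad x_+-x^*=\frac{w(x-x^*)+\beta tz}{w_+}.\tag{11}$$
Expanding the squares and using $w_+=w+\beta t^2$, we have for all $u,v\in\mathbb E$
$$w_+\Big\|\frac{wu+\beta tv}{w_+}\Big\|^2=w\|u\|^2+\beta\|v\|^2-\frac{\beta w}{w_+}\|v-tu\|^2.\tag{12}$$

Apply (12) to the first formula in (11), and drop the negative term. Together with (10), this gives
$$\Phi_+\le\Phi-\|z\|^2+(1+\beta)\|\rho\|^2\le\Phi-(1-\bar\delta^2/q^2)\|z\|^2.$$
By (3), $w_0\|d_0\|^2\le\delta^2$. Summation shows that
$$\beta\sum_{j\ge0}\|z_j\|^2\le\Lambda.\tag{13}$$

Next, apply (12) to the second formula in (11). Since $z-t(x-x^*)=s$, we obtain
$$V_+=V+\beta\|z\|^2-\lambda,\qquad \lambda:=\frac{\beta w\|s\|^2}{w_+}=\frac{w}{q^2w_+}-1,$$
where the last equality uses $w\|s\|^2=w-t^2$. As $V_0\le1$, estimate (13) implies
$$V_\sigma+\sum_{j<\sigma}\lambda_j\le1+\Lambda.\tag{14}$$
The inequality $a\le\exp(a-1)$ now gives
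$$\frac{\|x_\sigma-x^*\|^2}{r^2q^{2\sigma}}=V_\sigma\prod_{j<\sigma}(1+\lambda_j)\le\exp\Big(V_\sigma-1+\sum_{j<\sigma}\lambda_j\Big)\le\exp\Lambda.$$
This is (8).

Finally, let $r<R$. Since $w_+\le(1+\beta)w$, we have $\lambda\ge(1-q^2)\|s\|^2$. A step with two evaluations has $\|s+t(x-x_0)\|>tR$, so $\|z\|\ge t(R-r)$. As $w\ge r^{-2}$, such a step satisfies
$$1=\|s\|^2+\frac{t^2}{w}\le\frac{\lambda}{1-q^2}+\frac{r^2}{(R-r)^2}\|z\|^2.$$
Summing over these steps and using (13), (14) and $\beta\ge1-q^2$ proves (9). $\square$

**Remark 1.** *If $A_0=0$, multiplying $G$ by an invertible matrix multiplies $A_\sigma,b_\sigma,g_\sigma$ by that matrix and leaves the solutions of (6) unchanged. This explains why no condition number appears.*

## 3. Convergence II: Lower Bounds

In this section, $\mathbb E=\mathbb R^n$ with $n\ge2$, and $0<\varepsilon<r$. A *method* knows $x_0,\delta,r,R,\varepsilon$. It evaluates $G$ at adaptively chosen points of $U[x_0,R]$ and returns a point $\hat x$. Its rules are otherwise arbitrary.

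Let $N(n,\varepsilon)$ be the least number of evaluations with which a deterministic method guarantees $\|\hat x-x^*\|\le\varepsilon$ for every $G$ satisfying $(A_1)$. In the proofs we take $x_0=0$.

**Theorem 2.** *If $r>r_*$, then*
$$N(n,\varepsilon)\ge\frac{r^{n-1}-\varepsilon^{n-1}}{r_*^{\,n-1}}.\tag{15}$$
*A randomized method that uses at most $N$ evaluations and succeeds with probability at least $1/2$ on every $G$ satisfying $(A_1)$ has $N\ge(\tfrac12r^{n-1}-\varepsilon^{n-1})/r_*^{\,n-1}$.*

**Proof.** Write $x=(x',a)\in\mathbb R^{n-1}\times\mathbb R$ and fix $h\in(0,r)$. For $\zeta\in\mathbb R^{n-1}$ with $\|\zeta\|^2\le r^2-h^2$, put
$$x^*=(\zeta,h),\qquad P_\zeta(x',a)=(x'-a\zeta/h,\ a).$$
Let $\varphi(x)$ be the point nearest to $a$ in the interval $[-\delta\|x-x^*\|,\ \delta\|x-x^*\|]$, and define
$$G_\zeta(x)=P_\zeta\big(x-x^*-(0,\varphi(x))\big).$$
Then $G_\zeta$ satisfies $(A_1)$ with $P=P_\zeta$.

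If $|a|\le\delta\|x-x^*\|$, then $\varphi(x)=a$, and
$$G_\zeta(x)=P_\zeta(x'-\zeta,-h)=(x',-h).$$
This value does not depend on $\zeta$. At every other point of $U[0,R]$,
$$\|x'-\zeta\|^2<\frac{a^2}{\delta^2}-(a-h)^2\le r_*^2+2Rh.\tag{16}$$

Take a deterministic method with at most $N$ evaluations, and answer each request $x$ by $(x',-h)$. This produces at most $N$ points and at most one output $\hat x$. If none of the points satisfies (16), the method behaves in the same way on $G_\zeta$. It can then succeed only if $\|\hat x'-\zeta\|\le\varepsilon$.

Hence, the set of $\zeta$ on which it succeeds is covered by $N$ balls of radius $(r_*^2+2Rh)^{1/2}$ and one ball of radius $\varepsilon$. Its share of the volume of all admissible $\zeta$ is at most
$$\frac{N(r_*^2+2Rh)^{(n-1)/2}+\varepsilon^{n-1}}{(r^2-h^2)^{(n-1)/2}}.\tag{17}$$
For a method that always succeeds, (17) is at least $1$. For the randomized method, it is at least $1/2$, by averaging over the random choices. Letting $h\to0$ proves both assertions. $\square$

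**Remark 2.** *Exponential cost persists for continuous, well-conditioned problems. Fix $h$ with $r_*^2+2Rh<r^2-h^2$. Then (17) still forces exponential growth of $N$, while $\|P_\zeta^{\pm1}\|\le1+r/h$ and $G_\zeta$ has Lipschitz constant at most $2(1+r/h)$, for every $n$.*

The next bounds hold for every $r\le R$. The first is the classical resisting argument for linear equations (cf. [13]). The second shows that, in high dimension, the chord method is nearly optimal even when $P$ is known.

**Theorem 3.** *Let $\kappa=1+\ln\frac4{1-\delta}$. Then $N(n,\varepsilon)\ge n$, and*
$$N(n,\varepsilon)\ge\frac{(n-1)\ln(r/\varepsilon)}{n\ln(1/\delta)+\ln\big(2\kappa n^2/(1-\delta)\big)}.\tag{18}$$
*Bound (18) remains valid if $P=I$ is known to the method.*

**Proof.** Suppose that a method uses at most $n-1$ evaluations. Fix $b$ with $\|b\|=r$. Answer each request $y$ by $Py-b$, where $P$ is built step by step as a linear isometry from the span of the requests into $b^\perp$. At the end, some $z$ with $\|z\|=r$ is orthogonal to all requests. We can extend $P$ to an orthogonal matrix with $Pz=b$, or to one with $P(-z)=b$. Both $z$ and $-z$ are therefore possible solutions, and the error is at least $r$ for one of them.

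For (18), let $P=I$. Answer a request $y$ by $(1-\delta^2)a$, with a vector $a\ne0$ to be chosen. Repeated requests receive the same answer. Expanding squares shows that
$$\|(1-\delta^2)a-(y-x^*)\|\le\delta\|y-x^*\|\iff x^*\in B_a:=U[y-a,\delta\|a\|].\tag{19}$$
Let $S$ be the intersection of $U[0,r]$ with the balls $B_a$ chosen so far. Every $x^*\in S$ is a possible solution, since we may put $G(x)=x-x^*$ at all points not requested.

Set $F(S)=\operatorname{vol}S/\operatorname{diam}S$, with $F=0$ on null sets. Let $\omega_n$ be the volume of the unit ball, let $e_1$ be the first coordinate vector, and put
$$d\mu=\|a\|^{-n}da,\qquad m=\mu(U[e_1,\delta]),\qquad\theta=\frac{m}{n\omega_n\kappa}.$$
We claim that, if $\operatorname{vol}S>0$, some $a$ satisfies $F(S\cap B_a)\ge\theta F(S)$.

The measure $\mu$ is invariant under rotations and dilations. By (19), the set $\{a:x^*\in B_a\}$ thus has measure $m$ for each $x^*\ne y$. Put $D=\operatorname{diam}S$ and $d=\operatorname{dist}(y,S)$. The ball $B_a$ meets $S$ only if $d/2\le\|a\|\le(d+D)/(1-\delta)$, and the intersection has diameter at most $\min\{2\|a\|,D\}$. If the claim failed, Fubini's theorem would give
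$$m\operatorname{vol}S=\int\operatorname{vol}(S\cap B_a)\,d\mu<\theta F(S)\,n\omega_n\int_{d/2}^{(d+D)/(1-\delta)}\min\{2\tau,D\}\,\frac{d\tau}{\tau}.$$
Split the last integral at $\max\{d,D\}/2$. The lower part is at most $D$, and the upper part is at most $D\ln\frac4{1-\delta}$. The right side is therefore at most $m\operatorname{vol}S$. This contradiction proves the claim.

To estimate $m$, consider the cone with apex $(1-\delta)e_1$ whose base is the $(n-1)$-dimensional ball orthogonal to $e_1$ with center $(1-\delta^2)e_1$ and radius $\delta\sqrt{1-\delta^2}$. It lies in both $U[e_1,\delta]$ and $U[0,\sqrt{1-\delta^2}]$. Hence, $m\ge\omega_{n-1}\delta^n(1-\delta)/n$. Since $\omega_n\le2\omega_{n-1}$,
$$\theta\ge\theta_0:=\frac{(1-\delta)\delta^n}{2\kappa n^2}.$$

After $N$ answers chosen according to the claim, $F(S)\ge\theta_0^N\omega_nr^{n-1}/2$. Success requires $\operatorname{diam}S\le2\varepsilon$. The isodiametric inequality $\operatorname{vol}S\le\omega_n(\operatorname{diam}S/2)^n$ then gives $F(S)\le\omega_n\varepsilon^{n-1}/2$. Thus, $\theta_0^N\le(\varepsilon/r)^{n-1}$, which is (18). $\square$

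For $r<R$ and fixed $\varepsilon$, the cost is never worse than exponential.

**Proposition 1.** *Let $r<R$ and $\gamma=\frac12(1-\delta)\min\{\varepsilon,R-r\}$. Then $N(n,\varepsilon)\le(1+2R/\gamma)^n$.*

**Proof.** Evaluate $G$ on a maximal set of points $y_i\in U[0,R]$ with mutual distances at least $\gamma$. There are at most $(1+2R/\gamma)^n$ of them. Take a continuous partition of unity $(\chi_i)$ on $U[0,R]$ subordinate to the open balls of radius $\gamma$ about these points. The map $\widetilde G=\sum_i\chi_iG(y_i)$ satisfies
$$\|P^{-1}\widetilde G(x)-(x-x^*)\|\le\delta\|x-x^*\|+2\gamma.$$
Thus, $x\mapsto x-P^{-1}\widetilde G(x)$ maps $U[x^*,2\gamma/(1-\delta)]$ into itself, and every zero of $\widetilde G$ lies in that ball. By Brouwer's theorem a zero exists. Return any zero of $\widetilde G$. $\square$

## 4. Special Cases and Applications

**Local Case 1: Euclidean space.** Below the critical radius, the preceding results determine the cost.

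**Theorem 4.** *Let $n\ge2$, $0<\varepsilon<r\le R$ and $r<r_*$. Then*
$$N(n,\varepsilon)\le1+2\left\lceil\frac{n+1+2\ln(r/\varepsilon)}{\ln\big(2/(1+\bar\delta^2)\big)}\right\rceil,\tag{20}$$
*and $N(n,\varepsilon)=\Theta(n+\nu)$. If also $r<R$, then*
$$\Big(1-C\frac{\ln n}{n}\Big)\nu\le N(n,\varepsilon)\le\nu+C\big(n+\sqrt{n\nu}\big).\tag{21}$$
*All constants depend only on $\delta$ and $r/R$.*

**Proof.** Apply Theorem 1 with $A_0=0$ and $q^2=(1+\bar\delta^2)/2$. Then $\Lambda\le n+1$, and (8) gives (20). Both lower bounds follow from Theorem 3.

For the upper bound in (21), put $R_1=(R-r)/2$. Fix $\eta_0\in(0,1/4]$ such that $\sqrt{\eta_0}R_1<r$ and $\delta^2(1+2\eta_0)<1$, and let $0<\eta\le\eta_0$. By (20), $O(n+\ln(1/\eta))$ evaluations produce a point $\bar x$ within $r_1=\sqrt\eta R_1$ of $x^*$. Moreover, $U[\bar x,R_1]\subseteq U[x_0,R]$.

Restart from $\bar x$ with radii $r_1,R_1$, with $A_0=0$ and with $q^2=\delta^2(1+2\eta)$. Now $\bar\delta^2=\delta^2(1+\eta)$, so $\Lambda=O(n/\eta)$. By (8), error $\varepsilon$ is reached after $(1+O(\eta))\nu+O(n/\eta)$ steps. By (9), only $O(n/\eta)$ of them use a second evaluation. The choice $\eta=\min\{\eta_0,\sqrt{n/\nu}\}$ completes the proof. $\square$

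In particular, suppose that the solution may lie anywhere in the ball, so that $r=R$. For fixed $\varepsilon$, the cost is linear in $n$ when $\delta<1/\sqrt2$ and at least exponential in $n$ when $\delta>1/\sqrt2$.

**Local Case 2: Equations of the second kind.** In infinite dimension, compactness can replace $(A_3)$.

**Corollary 1.** *Assume $(A_1)$ and $(A_2)$, and let $P-A_0$ be compact. Then method (6)–(7) satisfies $\|x_\sigma-x^*\|=O(q^\sigma)$.*

**Proof.** There are invertible operators $\widetilde P$ arbitrarily close to $P$ for which $\widetilde P-A_0$ has finite rank. Condition (3) holds for $\widetilde P$ with the constant $\delta+(1+\delta)\|\widetilde P^{-1}P-I\|$. For $\widetilde P$ close enough, $(A_1)$–$(A_3)$ all hold with this operator and constant. The iterates are unchanged, so Theorem 1 applies. $\square$

**Semi-local Case.** Condition $(C_4)$ of [1], with a constant majorant, gives a two-point version of (3). Together with a bound on the initial residual, it removes the critical radius.

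**Corollary 2.** *Let $\mathbb E=\mathbb R^n$, $0<\delta<1$ and $0<\varepsilon<r<R$. Assume that, for some unknown invertible $P$, we have $\|P^{-1}G(x_0)\|\le(1-\delta)r$ and*
$$\|P^{-1}(G(x)-G(y))-(x-y)\|\le\delta\|x-y\|\quad\text{for }x,y\in U[x_0,R].$$
*Then (1) has a solution in $U[x_0,r]$, and $O(n+\nu)$ evaluations locate it within $\varepsilon$. The constant depends only on $\delta$ and $r/R$.*

**Proof.** For $j=0,\dots,k$, let $G_j=G-(1-j/k)G(x_0)$. The map $I-P^{-1}G_j$ is a $\delta$-contraction of $U[x_0,r]$ into itself. Its fixed point $x_j^*$ satisfies $x_0^*=x_0$, $G(x_k^*)=0$ and $\|x_{j+1}^*-x_j^*\|\le r/k$.

Choose $k$, depending only on $\delta$ and $r/R$, so large that the radii $r'=2r/k$ and $R'=(R-r)/2$ satisfy $r'\le R'$ and $\delta^2(1+r'^2/R'^2)<1$. Starting within $r/k$ of $x_j^*$, Theorem 1 with these radii and $A_0=0$ reaches a point within $r/k$ of $x_{j+1}^*$ in $O(n)$ evaluations. Run the last stage to accuracy $\varepsilon$. $\square$

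## 5. Numerical Applications

The numbers below come from the proved bounds. They are not the output of computer experiments.

**Example 1.** Let $n>16$ be even, let $\mathbf 1=(1,\dots,1)^T$, and write $x=(x^1,\dots,x^n)^T$. Define
$$G(x)=x-\frac{\psi(x)}{n}\mathbf 1,\qquad\psi(x)=\max_i\,(x^{2i-1}+x^{2i})+\min_i\,(x^{2i-1}+x^{2i}).$$
Then $G(0)=0$, and $G-I$ has Lipschitz constant at most $\sqrt{8/n}$. Thus, (3) holds everywhere with $P=I$ and $\delta=\sqrt{8/n}<1/\sqrt2$.

Start method (2) at $x_0=c(1,-1,\dots,1,-1)^T$ with any $c\ne0$. Then $u_0=2x_0$. The coordinatewise divided difference uses the points obtained by changing the coordinates of $x_0$ to those of $u_0$ in order. At each such point at most one pair sum is nonzero, so $\psi(x)=\mathbf 1^Tx$. Consequently,
$$[u_0,x_0;G]=I-\tfrac1n\mathbf 1\mathbf 1^T,$$
which is singular. With this divided difference, every member of family (2) breaks down in its first step. Method (6)–(7), with $A_0=0$, $R=r\ge\|x_0\|$ and $\bar\delta<q<1$, converges by Theorem 1.

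**Example 2.** Let $\mathbb E=L^2(0,1)$, and let $K$ be the integral operator with the Green kernel of Example 4 in [1]. It is self-adjoint, with eigenvalues $(\pi j)^{-2}$, $j\ge1$. For $f\in\mathbb E$, consider the Hammerstein operator
$$G(x)=x-\pi^2K\big(\tfrac52x+\tfrac34|x|\big)-f.$$
The indefinite operator $P=I-\frac52\pi^2K$ satisfies $\|P^{-1}K\|=2/(3\pi^2)$. Hence, $I-P^{-1}G$ is a contraction, a solution exists, and (3) holds everywhere with $\delta=1/2$. Moreover,
$$\|P^{-1}-I\|_{HS}^2=\sum_{j\ge1}\frac{25/4}{(j^2-5/2)^2}<6.$$
Take $r\ge\|x_0-x^*\|$, $R=3r$, $A_0=I$ and $q^2=1/2$. Then $\Lambda<14.07$, and
$$\|x_\sigma-x^*\|\le1200\cdot2^{-\sigma/2}\,r.$$
At most 37 steps of the entire run need a second evaluation.

**Example 3.** Let $n=1005$, the size of the largest system in [1]. Take $r=R$ and $\varepsilon=10^{-100}r$. Table 1 shows the transition at $\delta=1/\sqrt2\approx0.707$.

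**Table 1.** Worst-case numbers of evaluations, from the chord method, (20) and (15).

| $\delta$ | $P$ known | $P$ unknown |
|---|---|---|
| 0.50 | $\le333$ | $\le1.1\times10^4$ |
| 0.60 | $\le451$ | $\le2.0\times10^4$ |
| 0.70 | $\le646$ | $\le3.0\times10^5$ |
| 0.72 | $\le701$ | $\ge10^{16}$ |
| 0.75 | $\le801$ | $\ge10^{54}$ |
| 0.80 | $\le1032$ | $\ge10^{125}$ |

## 6. Conclusions

In Euclidean space, the center condition that gives uniqueness in [1] also suffices to compute the solution efficiently, provided that $r<R\sqrt{1-\delta^2}/\delta$. In this range, the optimal cost with $P$ unknown is $\Theta(n+\nu)$, compared with $\Theta(\nu+1)$ when $P$ is known. Beyond this radius the cost is at least exponential in $n$, although the problem remains easy when $P$ is known.

We have not settled the boundary case $r=r_*$, the exact base of the exponential, or the critical radius for norms that do not come from an inner product. The effect of rounding errors on method (6)–(7) also remains to be studied.
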